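# Low-rank perturbations of random transformers use only a few features and the inner products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a transformer has been observed to change its random initial weights by a perturbation of low rank. We determine what such a network can extract from its input, on an arbitrary data distribution and with a small amount of noise on the embeddings. A rank-$r$ perturbation does essentially no better than a predictor that sees only the inner products between tokens and a few linear features of each token. At width $d$, with depth, context length and noise level fixed, $O(r\log d)$ features suffice for well-spread data and $O(\sqrt{rd\log d})$ suffice for any data. Conversely, rank $O(k)$ gives access to any $k$ features and to the inner products. The main tool is a dimension reduction for Gaussian matrices that remains valid on events of exponentially small probability.

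## 1 Introduction

Boix-Adserà, Littwin, Abbe, Bengio and Susskind [1] found that the learned change in a transformer's attention weights has a rank that grows slowly and stays low. They proved stagewise rank growth for diagonal weights at vanishing initialization, and measured the effect in ViT and GPT-2. Zhao et al. [2] observed it in feedforward layers. These findings concern the weights. The first open direction in [1] asks what they imply in function space:

> *Which functions can a transformer learn if its weights stay a low-rank perturbation of their random initial values?*

If the initial weights were zero, the network would read only a few linear features of each token. Random weights have full rank, so the network depends on every direction of its input. The perturbation may also be large, and it is chosen after the random weights are known. It can therefore combine nonlinear random features across many layers. Finally, realistic data has no symmetry that would let us average these effects away.

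**Main finding.** Beyond a few linear features, *all that a low-rank perturbation can gain from the random weights is the matrix of inner products between tokens*.

**Theoretical contributions.** We study deep multi-head softmax transformers with full weight matrices, normalization, ReLU feedforward layers and standard Gaussian initialization. We make no assumption about the optimizer or its trajectory.

**Theorem 1.1 (Informal).** *Fix the depth, the context length and a level of noise on the embeddings. Take any labeled distribution of tokens of norm at most one whose second-moment matrix has operator norm $O(1/d)$. With high probability over the initialization:*

1. *No rank-$r$ perturbation of polynomial norm beats, by more than $\epsilon$, the best predictor that sees the inner products and $O(r\log d/\epsilon^2)$ linear features of each token.*
2. *A perturbation of rank $O(k)$ can feed any $k$ linear features, and the inner products to precision $\tilde O(d^{-1/2})$, into any one-hidden-layer network of width $4d$.*

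*Without the second-moment condition, part 1 holds with $O(\sqrt{rd\log d}/\epsilon)$ features.*

So on well-spread data, rank equals the number of usable features up to a logarithm. The inner products make a real difference. We give two tasks that differ by a fixed rotation of one token, where one is solved at rank 12 and the other needs rank $d/\mathrm{polylog}(d)$.

### 1.1 Related work

**Expressivity of low-rank updates.** For LoRA [3], Zeng and Lee [4] give ranks that suffice to reproduce a target network. Conangla Planes [5] bounds the error of a low-rank update to one attention head. Amsel, Yehudai and Bruna [6] separate low-rank from full-rank heads on a nearest-neighbor task. Troiani et al. [7] identify deep attention networks whose query and key weights are themselves low-rank with sequence multi-index models. Our result allows a full-rank random base, any depth, and any task. We know of no earlier result in this generality.

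**Lower bounds from random initialization.** Ng [8], Li, Zhang and Arora [9], and Abbe and Boix-Adserà [10] use the symmetry of the initialization to limit learning. Their bounds concern equivariant algorithms on particular or invariant input distributions. We share their starting point, that a random first layer hides the coordinates of the input. We need neither equivariance nor invariance.

**Gaussian dimension reduction.** De, Mossel and Neeman [11] and Ghazi, Kamath and Raghavendra [12] reduce the dimension of Gaussian space while preserving certain expectations. The latter use a random low-rank substitution, as we do. We must control exponential moments instead, which requires a different argument. Swapping variables one at a time inside a free energy is Lindeberg's method, as used by Chatterjee [13]. The new step is to show that a rank-one matrix can be biased as cheaply as a full Gaussian one. The conclusion is similar in spirit to Unruh's presampling theorem for random oracles [14].

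### 1.2 Paper organization

Sections 2 and 3 define the models. Section 4 states the lower bound and explains its proof. Section 5 gives the converse, and Section 6 discusses limitations. Full proofs are in the appendices.

## 2 Preliminaries

An input is a matrix $X=(x_1,\dots,x_n)\in\mathbb R^{d_0\times n}$ of tokens, with Gram matrix $\Gamma=X^\top X$. The transformer has width $d$, depth $L$ and $H$ heads, where $d_0,n,L\le d$ and $H$ divides $d$. It first computes
$$Z=(z_1,\dots,z_n)=W_EX+\sigma\Xi,\qquad 0<\sigma\le1 .$$
Throughout, $\Xi$ denotes a matrix of fresh standard Gaussian noise.

We add a class token $z_0=0$ and positional vectors $p_i$, and set $h_i=z_i+p_i$. With the normalization $\mathsf N(h)=h/\sqrt{1+|h|^2/d}$, each layer performs
$$h_i\leftarrow h_i+\sum_{c=1}^H\sum_{j=0}^n\alpha^c_{ij}W_O^c(W_V^c)^\top\mathsf N(h_j),\qquad h_i\leftarrow h_i+W_2\,\mathrm{ReLU}(W_1^\top\mathsf N(h_i)+b).$$
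Here $\alpha^c_{ij}$ is the softmax over $j$ of $\sqrt{H/d}\,\mathsf N(h_i)^\top W_Q^c(W_K^c)^\top\mathsf N(h_j)$. The heads are concatenated into $W_Q,W_K,W_V,W_O\in\mathbb R^{d\times d}$, and $W_1,W_2\in\mathbb R^{d\times4d}$. The output is $f_\theta(X)=\langle w,h_0\rangle$.

At the initialization $\theta_0$, the embedding $W_E=G$ has $N(0,1)$ entries and all other parameters have $N(0,1/d)$ entries, independently. A unit token thus has embedding coordinates of size one, and $\sigma$ is the relative noise level.

**Assumption 2.1 (Bounded data and loss).** The law of $(X,y)$ does not depend on $\theta_0$, and $|x_i|\le1$ for all $i$. The loss $\ell(\cdot,y)$ takes values in $[0,1]$ and is $B$-Lipschitz, where $B\ge2$.

Our bounds depend only logarithmically on $B$. They therefore cover clipped cross-entropy, and classification error with a polynomially small margin. We write
$$\mathcal L(\theta)=\mathbb E\,\ell(f_\theta(X),y),\qquad \kappa=\max\{1,\ d\,\|\mathbb E XX^\top\|_{\rm op}\},$$
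where the first expectation includes the noise. Isotropic unit tokens in $\mathbb R^d$ have $\kappa=n$.

We write $\mathrm{clip}$ for truncation to $[-1,1]$, and use one letter for a subspace and its orthogonal projection. The letter $C$ denotes an absolute constant and $D$ a quantity of the form $(2n/\sigma)^C$. Both may change from line to line.

## 3 Low-rank perturbations and feature models

**Definition 3.1.** For $1\le r\le d$, let $\mathcal P(r,B)$ be the set of perturbations $\Delta$ of the parameters such that:

1. each weight matrix changes by a matrix of rank at most $r$;
2. the Euclidean norm of $\Delta$ is at most $B$;
3. the change $\Delta_E$ of the embedding satisfies $\mathbb E\|\Delta_EX\|_F^2\le nr\log d$.

The vectors $p_i,b,w$ may all change. Condition 3 holds whenever the embedding is frozen, and Theorem 4.1(b) does not need it.

**Definition 3.2.** A *$k$-feature model* consists of a matrix $A\in\mathbb R^{k\times d_0}$ with $\mathbb E\|AX\|_F^2\le nk$ and a measurable, possibly randomized, link $g$. It predicts
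$$g(AX+\Xi,\ [\Gamma]),$$
where $[\Gamma]$ rounds each entry of $\Gamma$ to the nearest multiple of $(kd)^{-1/2}$. Let $\mathcal L_k^*$ be the infimum of the loss over these models.

The features have average signal-to-noise ratio at most one. This prevents a model from encoding a discrete input in the digits of a single feature.

**Example 3.3 (Boolean inputs).** Let $n=1$ and let $x$ be uniform on $\{\pm d^{-1/2}\}^d$, so that $\Gamma$ is constant and $\kappa=1$. If $|g|\le1$, the mean prediction $\bar g(x)$ is a 1-Lipschitz function of $Ax$. Its total influence is therefore at most $\|A\|_F^2/d\le k$. In Fourier terms, $\sum_I|I|\,\widehat{\bar g}(I)^2\le k$. Hence its correlation with a parity of $j$ bits is at most $\sqrt{k/j}$.

## 4 Low-rank perturbations use few features

**Theorem 4.1 (Rank limits the number of features).** *Under Assumption 2.1, let $K=(Lr+n)L\log(Bd)$.*

**(a)** *Let $1\le k\le d^2$. With probability at least $1-2e^{-d}$, every $\Delta\in\mathcal P(r,B)$ satisfies*
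$$\mathcal L(\theta_0+\Delta)\ \ge\ \mathcal L_k^*-D\sqrt{\kappa K/k}.$$

**(b)** *Let $1\le k\le d$. With probability at least $1-2e^{-d}$, the following holds for every $\Delta$ satisfying conditions 1 and 2 of Definition 3.1. Some randomized predictor that sees only $\Gamma$ and $2k+r$ noiseless linear features of each token has loss at most $\mathcal L(\theta_0+\Delta)+D\sqrt{dK}/k$.*

An individual network does depend on other aspects of its input. The theorem says that this dependence cannot help on a task fixed in advance. It also averages out over random seeds.

**Corollary 4.2 (The mean learned function).** *Consider any training procedure that outputs some $\Delta\in\mathcal P(r,B)$. Let $\bar f(X)=\mathbb E\,\mathrm{clip}f_{\theta_0+\Delta}(X)$, averaged over initialization, training and noise. Let $\epsilon=D\sqrt{\kappa K/k}$ be the error in Theorem 4.1(a), and put $k'=k\lceil1/\epsilon\rceil$. Then*
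$$\mathbb E\big(\bar f(X)-g(AX,[\Gamma])\big)^2\le18\epsilon$$
*for some $A\in\mathbb R^{k'\times d_0}$ with $\mathbb E\|AX\|_F^2\le nk'$ and some $g$ that is 1-Lipschitz in its first argument.*

**Application: learning forces the rank to grow.** Theorem 4.1 is uniform in $\Delta$, so it holds at all times along the trajectory of any optimizer. Fix $n,L,\sigma,\kappa$ and let $B$ be polynomial in $d$. Then the loss cannot fall below $\mathcal L_k^*-\epsilon$ until the rank reaches order $\epsilon^2k/\log d$.

By Example 3.3, constant correlation with a parity of $j$ bits needs rank $\Omega(j/\log d)$. On Boolean inputs, the mean learned function is also close to a function of total influence $O(r\log d)$. This is a form of the low-sensitivity bias observed in transformers [15].

### 4.1 Intuition for the lower bound

Up to a small error there are $e^{O(dK)}$ perturbations. It is therefore enough to study one fixed network placed after the embedding, provided we control events about $G$ of probability $e^{-O(dK)}$.

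**Swapping one piece.** Write $G$ as a sum of $m$ small independent Gaussian matrices, and fix all but one. The remaining piece is so small that the only useful way to bias it is to shift its mean. After rescaling, a shift by $U$ costs relative entropy $\|U\|_F^2/2$.

A rank-one matrix $uv^\top$ with Gaussian factors can be given the same mean at the same cost, by shifting $v$ by $U^\top u$. So replacing the piece by $uv^\top$ cannot make a low loss much less likely. After $m$ swaps, the input enters only through the $m$ features $v^\top X$.

**Why inner products appear.** The $d$ rows of $GX$ reveal their covariance $\Gamma$ to precision $d^{-1/2}$. The rank-one pieces reproduce it only to precision $m^{-1/2}$. We cancel the discrepancy by adjusting the covariance of the noise, and this requires knowing $\Gamma$.

### 4.2 The dimension reduction theorem

The resulting statement holds for an arbitrary bounded function in place of the transformer.

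**Theorem 4.3.** *Let $\omega$ be a random variable, and let $X=X(\omega)\in\mathbb R^{d_0\times n}$ have columns of norm at most one. Suppose $\|\mathbb EXX^\top\|_{\rm op}\le\lambda$, where $\lambda>0$. For measurable $\phi$ with values in $[0,1]$, put*
$$F(G)=\mathbb E_{\omega,\Xi}\,\phi(\omega,GX+\sigma\Xi).$$
*Let $F^*$ be the supremum of $\mathbb E\phi(\omega,\hat Z)$ over all randomized functions $\hat Z$ of $(AX+\Xi,[\Gamma])$, where $A$ has at most $k/2$ rows and $\mathbb E\|AX\|_F^2\le nk/2$. If $G\in\mathbb R^{d\times d_0}$ is standard Gaussian, then for every $t\ge1$,*
$$\Pr\Big[F(G)>F^*+D\sqrt{(1+\lambda t)/k}\Big]\le e^{-t}.$$

## 5 Few features are reachable at low rank

**Theorem 5.1 (Converse).** *Fix $n$, $\sigma$ and $L\ge n(n+3)/2$, and let $d\to\infty$. Let $0\le k\le\sqrt d$, and let $A\in\mathbb R^{k\times d_0}$ satisfy $\mathbb E\|AX\|_F^2\le2nk$. Let $g(Y,\Gamma)$ be a one-hidden-layer ReLU network with at most $4d$ neurons that is $\Lambda$-Lipschitz in $\Gamma$, where $\Lambda\ge1$. Assume that the entries of $A$ and the weights of $g$ are polynomially bounded in $d$.*

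*Put $r=(n+1)(k+n+2)$. With probability $1-o(1)$, some $\Delta\in\mathcal P(r,d^{O(1)})$ satisfies*
$$\mathbb E\,|f_{\theta_0+\Delta}(X)-g(AX+\Xi,\Gamma)|\le\Lambda\sqrt{\log d/d}.$$
*Here $\Xi$ consists of $k$ rows of the embedding noise.*

The construction uses very large positional vectors, reminiscent of the massive activations seen in language models [16]. After normalization, they make the random branches small. The normalization also measures the length of a vector that has passed through the random value matrices, and this yields $\Gamma$.

**Corollary 5.2.** *Fix $k$ as well. Suppose $\ell$ is a convex 1-Lipschitz function of $\mathrm{clip}f$. Take a $k$-feature model with polynomially bounded $A$, whose link is deterministic, takes values in $[-1,1]$, and is $O(1)$-Lipschitz in its second argument. With probability $1-o(1)$, some $\Delta\in\mathcal P((n+1)(k+n+2),d^{O(1)})$ has loss at most that of the model plus $o(1)$.*

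**Example 5.3 (What the random weights contribute).** Let $n=2$, $L=5$, and $d_0=d$ even. Fix $\sigma$, and use $\ell=(1-y\,\mathrm{clip}f)/2$. Let $y$ be a uniform sign, $\xi_1,\xi_2$ standard Gaussian vectors, $J$ an orthogonal matrix, and $\delta=\log d/\sqrt d$. The tokens are the unit vectors along
$$\tilde x_1=\xi_1,\qquad\tilde x_2=y\delta J\xi_1+\sqrt{1-\delta^2}\,\xi_2 .$$
With probability $1-o(1)$:

1. If $J=I$, some perturbation of rank 12 has loss $o(1)$.
2. If $J^\top=-J$ and $r=o(d/\log^4d)$, every $\Delta\in\mathcal P(r,d^{O(1)})$ has loss at least $\frac12-o(1)$.
3. If $J=I$ but the initial weights are zero, every perturbation of rank $o(d/\log^2d)$ has loss at least $\frac12-o(1)$.

Parts 1 and 3 show that low rank means different things at standard and at vanishing initialization.

## 6 Discussion

For a noise-tolerant transformer on well-spread data, the rank of the learned perturbation measures the number of linear features in use. Comparing tokens by inner product is available at constant rank.

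**Limitations.** The lower bound concerns the loss with embedding noise. It transfers to a noiseless network only up to the increase in loss that the noise causes. The factor $D$ is polynomial in $n$ and $1/\sigma$, so the bounds are informative for contexts much shorter than the width.

The two directions differ by a logarithm, and the converse restricts the link. We use exact rank, whereas [1] measures stable rank, so our results apply to those networks to the extent that truncating the update preserves the loss. We do not show that gradient descent finds the perturbation of Theorem 5.1.

**Future directions.** After the embedding, the proof of Theorem 4.1 uses low rank only to count parameters. So for a random base and well-spread data, no other fixed Lipschitz parametrization of the update yields substantially more features per parameter than LoRA. It would be valuable to know whether this persists for a pretrained base, whose later layers already carry information about the embedding. Another open problem is to remove the dependence on $n$.

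## A Proof of dimension reduction (Theorem 4.3)

We use four standard facts about a standard Gaussian measure $\gamma$ [17].

- **Gibbs formula.** For bounded $\psi$, $\log\mathbb E_\gamma e^\psi=\sup_\pi\{\mathbb E_\pi\psi-\mathrm{KL}(\pi\|\gamma)\}$.
- **Talagrand's inequality.** Any $\pi$ can be coupled with $\gamma$ at mean squared distance at most $2\,\mathrm{KL}(\pi\|\gamma)$.
- **Poincaré inequality.** $\mathrm{Var}_\gamma\psi\le\mathbb E_\gamma|\nabla\psi|^2$.
- **Concentration.** A 1-Lipschitz function exceeds its mean by $s$ with probability at most $e^{-s^2/2}$.

### A.1 Parameters and hybrids

There is nothing to prove if the claimed error is at least one. By enlarging the exponent in $D$, we may thus assume that $(1+\lambda t)/k$ is below any prescribed fixed power of $\sigma/2n$. Set
$$m=\lfloor\sigma^2k/128\rfloor,\quad\tau=m^{-1/2},\quad\beta=\sqrt{tm/\lambda},\quad\rho^2=1+\frac{\sigma^2}{8n},\quad\eta^2=\frac{\sigma^2}8 .$$
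Then $\beta\lambda\tau^2=t/\beta=\sqrt{\lambda t/m}$.

For deterministic $U\in\mathbb R^{d\times d_0}$ and random $Y\in\mathbb R^{d\times n}$, the second-moment bound and its dual give
$$\mathbb E\|UX\|_F^2\le\lambda\|U\|_F^2,\qquad\|\mathbb E[YX^\top]\|_F^2\le\lambda\,\mathbb E\|Y\|_F^2.\tag{1}$$
For an $n\times n$ matrix $R\succ0$, define $\Phi(Z,R)=\mathbb E_\Xi\,\phi(\omega,Z+\Xi R^{1/2})$. We suppress its dependence on $\omega$.

For $j\le m$, take independent standard Gaussian $G_j\in\mathbb R^{d\times d_0}$, $u_j\in\mathbb R^d$, $v_j\in\mathbb R^{d_0}$ and $\zeta_j\in\mathbb R^n$. Realize $G=\tau\sum_jG_j$, and put
$$a_j=\rho X^\top v_j+\eta\zeta_j,\qquad\Sigma=\rho^2\Gamma+\eta^2I,\qquad R_0=\sigma^2I+[\Gamma]-\Gamma .$$
The state after $j$ swaps is
$$Z_j=\tau\sum_{i\le j}u_ia_i^\top+\tau\sum_{i>j}G_iX,\qquad R_j=R_0+\tau^2\sum_{i\le j}(\Gamma-a_ia_i^\top),\qquad N_j=\tau^2\sum_{i\le j}(\Sigma-a_ia_i^\top).$$
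Here $R_j$ is the adjusted noise covariance and $N_j$ is its fluctuating part.

We have $\|[\Gamma]-\Gamma\|_F\le n/\sqrt{kd}\le\sigma^2/4$. Since $\Gamma\preceq nI$, we also have $\Sigma-\Gamma\preceq\sigma^2I/4$. Hence
$$R_j-N_j=R_0-j\tau^2(\Sigma-\Gamma)\succeq\sigma^2I/2.\tag{2}$$

Let $\chi(N)=(1-16\|N\|_F^2/\sigma^4)_+^4$. This cutoff has three continuous derivatives, all bounded by $D$. By (2), $R_j\succeq\sigma^2I/4$ wherever $\chi(N_j)\ne0$. Define
$$F_j=\mathbb E_{\omega,\zeta}\big[\chi(N_j)\,\Phi(Z_j,R_j)\big],$$
where the integrand is zero when $\chi(N_j)=0$. This is a function of $(u_i,v_i)_{i\le j}$ and $(G_i)_{i>j}$ with values in $[0,1]$. Lemma D.1(c) gives
$$|F(G)-F_0|\le n/(\sigma^2\sqrt k).\tag{3}$$

To compare $F_{j-1}$ with $F_j$, fix $(u_i,v_i)_{i<j}$ and $(G_i)_{i>j}$. Write
$$Z=Z_{j-1}-\tau G_jX,\qquad N=N_{j-1},\qquad R=R_{j-1},\qquad R'=R+\tau^2\Gamma .$$
These depend only on $\omega$ and $(\zeta_i)_{i<j}$. With $\nabla$ the gradient in $Z$, put
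$$\bar F=\mathbb E_{\omega,\zeta}[\chi(N)\Phi(Z,R')],\qquad V=\mathbb E_{\omega,\zeta}[\chi(N)\nabla\Phi(Z,R')X^\top].$$
Finally, let $\varepsilon=D\beta\lambda\tau^2$, with $D$ large enough for the next two lemmas. By our initial reduction, $\varepsilon\le(\rho^2-1)/4\le1/2$.

### A.2 The Gaussian piece

**Lemma A.1.**
$$\frac1\beta\log\mathbb E_{G_j}e^{\beta F_{j-1}}\le\bar F+\frac{\beta\tau^2\|V\|_F^2}{2(1-\varepsilon)}+\varepsilon\tau^2 .$$

*Proof.* As a function of $G_j$, the hybrid $F_{j-1}$ equals
$$\psi(G_j)=\mathbb E_{\omega,\zeta}[\chi(N)\Phi(Z+\tau G_jX,R)].$$
The rows of $G_jX$ are independent $N(0,\Gamma)$. Averaging over $G_j$ therefore replaces $R$ by $R'$, so $\mathbb E\psi=\bar F$ and $\mathbb E\nabla\psi=\tau V$.

By (1), the Poincaré inequality and Lemma D.1(a),
$$\mathbb E\|\nabla\psi-\tau V\|_F^2\le\lambda\tau^2\,\mathbb E\big[\chi(N)^2\|\nabla\Phi(Z+\tau G_jX,R)-\nabla\Phi(Z,R')\|_F^2\big]\le D\lambda\tau^4 .$$
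Thus $s^2:=\mathbb E\|\nabla\psi\|_F^2\le\tau^2\|V\|_F^2+\varepsilon\tau^2/\beta$. Also, at every point,
$$|\nabla^2\psi[U,U]|\le D\tau^2\,\mathbb E\|UX\|_F^2\le(\varepsilon/\beta)\|U\|_F^2 .$$

Let $\pi$ be a law for $G_j$ with relative entropy $I$. Couple it with the Gaussian by Talagrand's inequality, and expand $\psi$ around the Gaussian point. Cauchy–Schwarz gives
$$\mathbb E_\pi\psi-\frac I\beta\le\bar F+s\sqrt{2I}-\frac{(1-\varepsilon)I}\beta\le\bar F+\frac{\beta s^2}{2(1-\varepsilon)} .$$
The Gibbs formula completes the proof. ∎

### A.3 The rank-one piece

**Lemma A.2.**
$$\frac1\beta\log\mathbb E_{u_j,v_j}e^{\beta F_j}\ge\bar F+\frac{\rho^2\beta\tau^2\|V\|_F^2}{2(1+\varepsilon)}-D\tau^3 .$$

*Proof.* Fix $U\in\mathbb R^{d\times d_0}$. Let $\pi$ be the law of $(u_j,v_j)=(u,v+U^\top u)$, where $u,v$ are independent standard Gaussian vectors. Its relative entropy is $\mathbb E|U^\top u|^2/2=\|U\|_F^2/2$.

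Fix $\omega$ and $(\zeta_i)_{i<j}$, and put $Y=\rho UX$. Under $\pi$, the vector $a_j$ equals $a=a_0+Y^\top u$, where $a_0=\rho X^\top v+\eta\zeta_j\sim N(0,\Sigma)$ is independent of $u$. We claim that
$$\mathbb E_{u,a_0}[\chi(N_j)\Phi(Z_j,R_j)]\ge\chi(N)\big(\Phi(Z,R')+\tau\langle\nabla\Phi(Z,R'),Y\rangle\big)-D\big(\tau^3+\tau^2\|Y\|_F^2\big).\tag{4}$$
If $\chi(N)=0$, this holds because the left side is nonnegative. So assume $\chi(N)>0$, which gives $R'\succeq\sigma^2I/4$.

*Step 1: reduction to dimension $n^2$.* We have $Z_j=Z+\tau ua^\top$ and $R_j=R'-\tau^2aa^\top$. Let $Q$ be the column space of $Y$, of dimension at most $n$, and let $u'=Qu$. The vector $a$ is determined by $(u',a_0)$.

Condition on these two vectors, and suppose $\chi(N_j)\ne0$. Then $Q^\perp(\tau ua^\top+\Xi R_j^{1/2})$ has exactly the law of $Q^\perp\Xi R'^{1/2}$, and it is independent of $Q\Xi$. For $W$ with columns in $Q$ and symmetric $T$, define
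$$\Psi(W,\tilde R)=\mathbb E_\Xi\,\phi\big(\omega,Z+W+Q\Xi\tilde R^{1/2}+Q^\perp\Xi R'^{1/2}\big),$$
$$\Theta(W,T)=\chi(N+\tau^2\Sigma-T)\,\Psi(W,R'-T),$$
with $\Theta=0$ where the cutoff vanishes. The left side of (4) equals $\mathbb E\,\Theta(\tau u'a^\top,\tau^2aa^\top)$. Note also that $\Psi(W,R')=\Phi(Z+W,R')$.

By (2), $R'-T\succeq\sigma^2I/4$ on the support of the cutoff. Lemma D.1(b) then shows that $\Theta$ has three continuous derivatives, bounded everywhere by $D$.

*Step 2: Taylor expansion.* At $W=\tau u'a^\top$ and $T=\tau^2aa^\top$, write
$$\Theta(W,T)=\Theta(0,0)+\partial_W\Theta[W]+\partial_T\Theta[T]+\tfrac12\partial_W^2\Theta[W,W]+\mathrm{Rem},$$
with derivatives taken at $(0,0)$. Then
$$|\mathrm{Rem}|\le D(1+|u'|)^3\min(\tau^3|a|^3,\tau^2|a|^2).$$
For $\tau|a|\le1$ this is Taylor's theorem. For $\tau|a|>1$ it follows by bounding each term separately. The minimum is at most $8\tau^3|a_0|^3+4\tau^2|Y^\top u'|^2$. Hence $\mathbb E|\mathrm{Rem}|\le D(\tau^3+\tau^2\|Y\|_F^2)$.

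*Step 3: the main terms.* Since $\mathbb E[u'a^\top]=Y$, the mean of $\partial_W\Theta[W]$ is
$$\tau\chi(N+\tau^2\Sigma)\langle\nabla\Phi(Z,R'),Y\rangle .$$
Replacing the cutoff by $\chi(N)$ costs at most $D\tau^3\|Y\|_F\le D(\tau^4+\tau^2\|Y\|_F^2)$.

The sum $\partial_T\Theta[T]+\frac12\partial_W^2\Theta[W,W]$ is a quadratic form in $a=a_0+Y^\top u'$. The cross term has mean zero, because $a_0$ is centered and independent of $u'$. The term in $Y^\top u'$ has mean at most $D\tau^2\|Y\|_F^2$ in absolute value. For the term in $a_0$, use the heat equation
$$\partial_{\tilde R}\Psi[a_0a_0^\top]=\tfrac12\,\mathbb E_{u'}\,\partial_W^2\Psi[u'a_0^\top,u'a_0^\top].$$
The derivatives of $\Psi$ cancel, leaving $-\tau^2\langle\nabla\chi(N+\tau^2\Sigma),\Sigma\rangle\,\Phi(Z,R')$. Adding $\Theta(0,0)$ gives $\chi(N)\Phi(Z,R')$, up to an error $D\tau^4$. This proves (4).

*Step 4: choice of $U$.* Average (4) over $\omega$ and $(\zeta_i)_{i<j}$. By (1) and the Gibbs formula,
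$$\frac1\beta\log\mathbb E_{u_j,v_j}e^{\beta F_j}\ge\bar F+\rho\tau\langle V,U\rangle-\frac{1+\varepsilon}{2\beta}\|U\|_F^2-D\tau^3 .$$
Take $U=\rho\beta\tau V/(1+\varepsilon)$. ∎

### A.4 Concluding the proof

Since $(1+\varepsilon)/(1-\varepsilon)\le1+4\varepsilon\le\rho^2$, the term in $V$ is at least as large in Lemma A.2 as in Lemma A.1. Thus, for every value of the fixed variables,
$$\mathbb E_{G_j}e^{\beta F_{j-1}}\le e^{\beta(D\tau^3+\varepsilon\tau^2)}\,\mathbb E_{u_j,v_j}e^{\beta F_j}.$$
Integrating over those variables and chaining the $m=\tau^{-2}$ swaps gives
$$\mathbb Ee^{\beta F_0}\le e^{\beta(D\tau+\varepsilon)}\,\mathbb Ee^{\beta F_m}.\tag{5}$$

We now bound $F_m$. Fix all $(u_j,v_j)$, and let $A$ have rows $(\rho/\eta)v_j^\top$. The vectors $a_j^\top/\eta$ are then the rows of $AX+\Xi$. Both $Z_m$ and
$$R_m=\sigma^2I+[\Gamma]-\tau^2\sum_ja_ja_j^\top$$
are functions of these rows and of $[\Gamma]$. Let $\hat Z=Z_m+\Xi'R_m^{1/2}$ with fresh noise $\Xi'$ if $R_m\succ0$, and let $\hat Z=0$ otherwise. Since $\chi\le1$ and $\phi\ge0$, we have $F_m\le\mathbb E\phi(\omega,\hat Z)$.

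Put $s(v)=(\sum_j\mathbb E_X|X^\top v_j|^2)^{1/2}$. If $s(v)\le2\sqrt{nm}$, then $\mathbb E\|AX\|_F^2\le64nm/\sigma^2\le nk/2$, and so $F_m\le F^*$. The function $s$ is $\sqrt\lambda$-Lipschitz with mean at most $\sqrt{nm}$. The condition therefore fails with probability at most $e^{-nm/2\lambda}$, which is at most $e^{-\beta}$ because $\beta\lambda/m\le1/2$. Consequently
$$\mathbb Ee^{\beta F_m}\le e^{\beta F^*}+1\le2e^{\beta F^*}.$$

By (5) and Markov's inequality, with probability at least $1-e^{-t}$,
$$F_0\le F^*+D\tau+\varepsilon+(t+1)/\beta\le F^*+D\sqrt{(1+\lambda t)/k}.$$
Together with (3), this proves Theorem 4.3. ∎

## B Proofs for low-rank perturbations (Theorem 4.1 and Corollary 4.2)

The initial parameters other than $G$ have at most $19d^3$ entries, so their norm is at most $10d$ with probability at least $1-e^{-d}$. Fix such values. Lemma D.2 gives a set $\mathcal N$ of admissible perturbations, independent of $G$, with $\log|\mathcal N|\le CdK$. It approximates the loss of every admissible perturbation to within $1/d$, which the claimed errors absorb.

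We apply Theorem 4.3 to each $\Delta\in\mathcal N$ with $t=\log|\mathcal N|+d$, and take a union bound. Write $f_\Delta(Z)$ for the output as a function of the embedded tokens. This function does not depend on $G$.

**Part (a).** Split the embedding noise into two independent parts of level $\sigma'=\sigma/\sqrt2$. Apply the theorem at noise level $\sigma'$, with $\lambda=\kappa/d$, $\omega=(X,y,\Xi')$ and
$$\phi(\omega,Z)=1-\ell\big(f_\Delta(Z+\Delta_EX+\sigma'\Xi'),y\big).$$
Then $F(G)=1-\mathcal L(\theta_0+\Delta)$ and $1+\lambda t\le C\kappa K$. It remains to show $F^*\le1-\mathcal L_k^*$.

Write $\Delta_E=\sigma'OA'$, where $O\in\mathbb R^{d\times r}$ has orthonormal columns. The matrix $\Delta_EX+\sigma'\Xi'$ can be generated from $A'X+O^\top\Xi'$ and independent noise. Moreover $\mathbb E\|A'X\|_F^2\le2nr\log d/\sigma^2$.

We may assume the claimed error is below one. Then $r\le k/2$ and $\mathbb E\|A'X\|_F^2\le nk/2$. Stack $A'$ with the matrix $A$ that defines $\hat Z$, and pad with zero rows. This makes $f_\Delta(\hat Z+\Delta_EX+\sigma'\Xi')$ a $k$-feature model, as required.

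**Part (b).** Let $P$ be spanned by the top $\min(k,d_0)$ eigenvectors of $\mathbb EXX^\top$. That matrix has trace at most $n$, so $P^\perp X$ satisfies the second-moment bound with $\lambda=n/k$. Condition on $GP$, which is independent of $GP^\perp$. Apply the theorem to $P^\perp X$ with
$$\phi(\omega,Z)=1-\ell\big(f_\Delta(Z+GPX+\Delta_EX),y\big).$$
The resulting predictors use $PX$, $\Delta_EX$, at most $k/2$ further features, and the Gram matrix $\Gamma-(PX)^\top PX$. The error is at most $D\sqrt{(1+ndK/k)/k}\le D\sqrt{dK}/k$. ∎

**Proof of Corollary 4.2.** We use greedy approximation, as in [18]. Inner products are in $L^2$ of the input distribution.

Given a function $\psi$ with $|\psi|\le1$, apply Theorem 4.1(a) with $y=\psi(X)$ and $\ell=(1-y\,\mathrm{clip}f)/2$. Take expectations and use $e^{-d}\le\epsilon$. This gives a $k$-feature model with values in $[-1,1]$ whose mean prediction $\bar g$ satisfies $\langle\psi,\bar f-\bar g\rangle\le7\epsilon$.

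Let $\bar g_1=0$ and $s_j=\sum_{i\le j}(\bar f-\bar g_i)$. Choose $\bar g_{j+1}$ as above for $\psi=s_j/2j$. Then
$$\|s_{j+1}\|^2\le\|s_j\|^2+28j\epsilon+4 .$$
For $j=\lceil1/\epsilon\rceil$ we obtain $\|s_j/j\|^2\le14\epsilon+4/j\le18\epsilon$. Each $\bar g_i$ is a Gaussian average of a function bounded by one, so it is 1-Lipschitz in its features. The average of the $\bar g_i$ therefore has the stated form. ∎

## C Proofs for the converse (Section 5)

### C.1 The construction

Let $q=n(n+1)/2$. Reserve distinct coordinate vectors of $\mathbb R^d$ for the following uses:

- positions $e_0,\dots,e_n$;
- input features $e_a^{\rm in}$, for $a\le k$;
- registers $e_{ij}$ for $1\le i\le j\le n$, and $e'_{ia}$ for $1\le i\le n$ and $a\le k$;
- the output $e_{\rm out}$.

Their span $S$ has dimension at most $r=(n+1)(k+n+2)$. Assign each pair $i\le j$ to one of the first $q$ layers. Using the initial matrices of that layer, define
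$$b_{ij}=S^\perp W_OW_V^\top S^\perp(z_i+z_j),\qquad\gamma_{ij}=|b_{ij}|^2 .$$

**Lemma C.1.** *Fix $C_1$ and let $d$ be large. Suppose the initial parameters other than $G$ have norm at most $10d$. Let $g_0$ be a one-hidden-layer ReLU network with at most $4d$ neurons and weights at most $d^{C_1}$. Some perturbation of those parameters, of rank at most $r$ and norm $d^{O(1)}$, gives*
$$\big|f-g_0\big((\langle e_a^{\rm in},z_i\rangle)_{a,i},(\gamma_{ij})_{i\le j}\big)\big|\le1/d\qquad\text{whenever all }|z_i|\le d^{C_1}.$$

*Proof.* Let $M$ be a large power of $d$, chosen last. The notation $O^*(s)$ means a quantity of norm at most $d^{O(1)}s$, with an exponent independent of the choice of $M$.

Set $p_i=Me_i$ and $w=e_{\rm out}$. Replace each layer matrix $W$ by $S^\perp W+W'$, where $W'$ has columns in $S$. The change has columns in $S$, so its rank is at most $r$. The matrices $W'$ and the biases are zero unless specified below.

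We will maintain $h_l=Me_l+O^*(1)$ for all $l$, which implies
$$\mathsf N(h_l)=\frac{\sqrt d}M\big(1+O^*(1/M)\big)h_l.\tag{6}$$
In particular, a block with no specified entries adds only an $O^*(1/M)$ vector in $S^\perp$.

*Choosing the attention pattern.* In every head, set the first column of $W_Q'$ to $(dH)^{-1/2}e_0$ and the first column of $W_K'$ to $\sum_l\mu_le_l$. We will take $\mu_l=O(\log M)$, which is $O^*(1)$. By (6), the logit from the class token to token $l$ is $\mu_l+O^*(1/M)$.

*Phase 1: inner products.* Put $s_t=M^{t-q-2}$ for $0\le t\le q$. After layer $t$ we maintain two invariants:

- For $l\ge1$, $h_l=Me_l+z_l+O^*(1/M)$, with the error in $S^\perp$.
- $h_0=Me_0+O^*(s_t)$, with the error in $S^\perp+\mathrm{span}(e_{ij})$.

Both hold at $t=0$. Let layer $t$ be assigned to $(i,j)$. Choose $\mu_0=0$ and
$$e^{\mu_l}=s_t\big(1+(\mathbf 1_{l=i}+\mathbf 1_{l=j})M/\sqrt d\big)\qquad(l\ge1).$$
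The softmax denominator is $1+O^*(1/M)$. By (6) and $s_{t-1}=s_t/M$, after attention we have
$$h_0=Me_0+\nu,\qquad\nu=s_t\big(b_{ij}+O^*(1/M)\big).$$
The other tokens move by $O^*(1/M)$ in $S^\perp$.

The vector $\nu$ is orthogonal to $e_0,\dots,e_n$. With $c_0=M\sqrt{d/(M^2+d)}$, we therefore have exactly
$$\langle e_0,\mathsf N(h_0)\rangle=c_0\Big(1+\frac{|\nu|^2}{M^2+d}\Big)^{-1/2}.$$
Use $W_1'$ and the bias to add the following term to the preactivation of one neuron:
$$\frac{2(M^2+d)}{c_0s_t}\Big(c_0-\big\langle e_0+2\textstyle\sum_{l\ge1}e_l,\ \mathsf N(h)\big\rangle\Big).$$
On the tokens $l\ge1$ this neuron is inactive. On the class token, the random weights contribute $O^*(s_t/M)$ to every preactivation, so this neuron outputs $s_t(\gamma_{ij}+O^*(1/M))$.

Set its column of $W_2'$ to $(s_0/s_t)e_{ij}$. The register $e_{ij}$ of the class token now holds $s_0(\gamma_{ij}+O^*(1/M))$. The random output weights add $O^*(s_t)$ to the class token and $O^*(1/M)$ to the others, all in $S^\perp$. Both invariants persist.

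*Phase 2: features.* Use one layer for each $i\le n$. Take $\mu_i=\log M$ and all other $\mu_l=0$. For $a\le k$, set column $a$ of $W_V'$ to $\sqrt M\,e_a^{\rm in}$ and column $a$ of $W_O'$ to $\sqrt{M/d}\,e'_{ia}$.

By (6), coordinate $a$ of the value vector of token $l$ is $\sqrt{d/M}\langle e_a^{\rm in},z_l\rangle+O^*(1/M)$. The other coordinates are $O^*(1/M)$. So the class token receives
$$\sum_a\langle e_a^{\rm in},z_i\rangle e'_{ia}+O^*(M^{-1/2}).$$
Every token moves by $O^*(1)$, and no coordinate in $S$ changes except the $e'_{ia}$. Any remaining layers have no specified entries, apart from the final feedforward block.

*Phase 3: the link.* By (6), each argument of $g_0$ is now a known multiple of a coordinate of $\mathsf N(h_0)$, up to an error $O^*(M^{-1/2})$. The multiples are $M/\sqrt d$ for the features and $M/(s_0\sqrt d)$ for the $\gamma_{ij}$.

Put the correspondingly rescaled weights of $g_0$ in the final feedforward block, writing to $e_{\rm out}$. The random input weights change the preactivations by $O^*(1/M)$, and the random output weights do not write to $e_{\rm out}$. Hence $f=g_0+O^*(M^{-1/2})$.

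Choose $M$ to make this error at most $1/d$. All specified weights are polynomially bounded in $M$ and $d$. ∎

### C.2 Proof of Theorem 5.1

Replace row $e_a^{\rm in}$ of $G$ by $\sigma$ times row $a$ of $A$. Then $\langle e_a^{\rm in},z_i\rangle=\sigma(AX+\Xi)_{ai}$. This change has rank at most $k$, and polynomial norm with high probability. The mean over $G$ of $\mathbb E\|\Delta_EX\|_F^2$ is at most $6nk$. By Markov's inequality, condition 3 of Definition 3.1 holds with probability $1-o(1)$.

Fix $X$ and average over the initialization and the noise. The vector $S^\perp(z_i+z_j)$ is an isotropic Gaussian in $S^\perp$. Its variance per coordinate is $|x_i+x_j|^2+2\sigma^2$ if $i\ne j$, and $4(|x_i|^2+\sigma^2)$ if $i=j$.

Apply $W_V^\top$ and $S^\perp W_O$ in turn. This shows that $\gamma_{ij}/d$ is that variance times a product of three independent variables of the form $\chi_p^2/d$, with $d-r\le p\le d$. Since $r=O(\sqrt d)$, each is $1+O(d^{-1/2})$ in $L^2$. Therefore the estimates
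$$\hat\Gamma_{ii}=\frac{\gamma_{ii}}{4d}-\sigma^2,\qquad\hat\Gamma_{ij}=\hat\Gamma_{ji}=\frac{\gamma_{ij}-\gamma_{ii}/4-\gamma_{jj}/4}{2d}\quad(i<j)$$
satisfy $\mathbb E\|\hat\Gamma-\Gamma\|_F=O(d^{-1/2})$.

Now $g(AX+\Xi,\hat\Gamma)$ is a network $g_0$ of the kind allowed in Lemma C.1. For large $C_1$, the bound on the $|z_i|$ fails with probability $e^{-\Omega(d)}$. That event contributes negligibly, because $f$ is polynomially bounded (see Lemma D.2) and $g$ has polynomial $L^2$ norm.

So, on the event that the initial parameters obey the norm bound, the mean error is $O(\Lambda/\sqrt d)$. Markov's inequality finishes the proof. ∎

### C.3 Proof of Corollary 5.2

Let $g'(Y,\Gamma)=\mathbb E_{\Xi'}\,g((Y+\Xi')/\sqrt2,\Gamma)$, and evaluate it at $Y=\sqrt2AX+\Xi$. By Jensen's inequality this does not increase the loss. Replacing $[\Gamma]$ by $\Gamma$ changes the loss by $o(1)$.

The function $g'$ is bounded and $O(1)$-Lipschitz in both arguments, and $\mathbb E\|Y\|_F^2\le3nk$. Given $\epsilon>0$, the pair $(Y,\Gamma)$ thus lies in a fixed compact set with probability at least $1-\epsilon$. By Arzelà–Ascoli and universal approximation, $g'$ is within $\epsilon$ on that set of one of finitely many fixed ReLU networks. Apply Theorem 5.1 to that network, use that the loss is bounded, and let $\epsilon\to0$ slowly. ∎

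### C.4 Proof for Example 5.3

**Part 1.** Here $\Gamma_{12}=y\delta+O(d^{-1/2})$ in probability. Apply Theorem 5.1 with $k=0$ and $g=\mathrm{clip}(2\Gamma_{12}/\delta)$. The rank is 12 and the approximation error is at most $2/\sqrt{\log d}$.

**Part 2.** Enlarge the row space of $A$ to a $J$-invariant subspace $P$ of dimension at most $2k$. Everything a $k$-feature model sees can be generated from $P\tilde X$ and the Gram matrix of $P^\perp\tilde X$. These two are independent given $y$.

The second has the same law for both labels, because $J$ and $-J$ are orthogonally conjugate on $P^\perp$. The two laws of $P\tilde X$ have relative entropy at most $4k\delta^2/(1-\delta^2)$. By Pinsker's inequality, $\mathcal L_k^*\ge\frac12-O(\delta\sqrt k)$. Apply Theorem 4.1(a) with $\kappa=2$ and $k=\lfloor d/\log^3d\rfloor$.

**Part 3.** The output depends only on $Px_1$ and $Px_2$, where $P$ is the row space of $\Delta_E$. These are determined by $P\tilde X$ and the two norms $|P^\perp\tilde x_i|$. Given $y$, the norms are independent of $P\tilde X$, and their joint law is the same for both labels. The same entropy bound gives loss at least $\frac12-O(\delta\sqrt r)$. ∎

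## D Technical lemmas

**Lemma D.1 (Gaussian smoothing).** *Let $\varphi:\mathbb R^{p\times n}\to[0,1]$ be measurable, and let $\Phi(Z,R)=\mathbb E\varphi(Z+\Xi R^{1/2})$. On the region $R\succeq\sigma^2I/4$:*

*(a) The Hessian in $Z$ has Hilbert–Schmidt norm at most $C/\sigma^2$, for every $p$.*

*(b) If $p\le n$, all derivatives in $(Z,R)$ of order at most three are bounded by $D$.*

*(c) If $\|R-\sigma^2I\|_F\le\sigma^2/2$, then $|\Phi(Z,R)-\Phi(Z,\sigma^2I)|\le\sqrt p\,\|R-\sigma^2I\|_F/\sigma^2$.*

*Proof.* (a) In the coordinates $ZR^{-1/2}$, the Hessian is $\mathbb E[\varphi\cdot(\Xi\otimes\Xi-I)]$. Bessel's inequality for the Hermite polynomials of degree two bounds its norm by $\sqrt2$. Changing coordinates costs a factor $\|R^{-1}\|_{\rm op}\le4/\sigma^2$.

(b) Differentiate the Gaussian density. Each derivative is the density times a polynomial of degree at most six in at most $n^2$ whitened coordinates, with coefficients bounded by $D$. Its $L^1$ norm is therefore at most $D$.

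(c) Let $1+\delta_i$ be the eigenvalues of $R/\sigma^2$. The relative entropy between the two noise laws is $\frac p2\sum_i(\delta_i-\log(1+\delta_i))\le\frac p2\sum_i\delta_i^2$. Apply Pinsker's inequality. ∎

**Lemma D.2 (Covering).** *Suppose the initial parameters other than $G$ have norm at most $10d$. Let $\mathcal P$ be any fixed set of perturbations satisfying conditions 1 and 2 of Definition 3.1. Then $|f_{\theta_0+\Delta}|\le(Bd)^C$ on $\mathcal P$. Moreover, there is $\mathcal N\subseteq\mathcal P$, independent of $G$ and with $\log|\mathcal N|\le CdK$, such that every $\Delta\in\mathcal P$ has loss within $1/d$ of the loss of some member of $\mathcal N$.*

*Proof.* The map $\mathsf N$ is 1-Lipschitz and takes values in the ball of radius $\sqrt d$. ReLU is 1-Lipschitz, and softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$. So the increment of each block is bounded by $(Bd)^C$, and is $(Bd)^C$-Lipschitz in the states and weights jointly. Since $z_0=0$, the class token and the output are bounded by $(Bd)^C$.

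A change in $W_E$ moves each $z_i$ by at most the norm of that change. Composing the $2L$ blocks, the loss is $(Bd)^{CL}$-Lipschitz in $\Delta$, uniformly in $X$, $\Xi$ and $G$.

Factor each rank-$r$ change into two matrices with $r$ columns and entries at most $B$. Together with the vectors, this describes $\Delta$ by $C(Lr+n)d$ numbers in $[-B,B]$. Partition this cube into cells of side $(Bd)^{-CL}$, and choose one member of $\mathcal P$ from each cell that contains a description of one. ∎
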